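# THE ASYMPTOTICALLY MINIMAL SAMPLE SIZE FOR A GUARANTEED $L_1$ BOUND OVER PIECEWISE MONOTONE DENSITIES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $X_1,X_2,\ldots$ be i.i.d. with a density known only to be monotone on each of at most $k$ unknown intervals, for instance a unimodal density. Call a sequential procedure valid if its Mean Integrated Absolute Error (MIAE) is at most $w$ for every density in this class. We show that at each $f$ in the class, valid procedures satisfy $\liminf_{w\to0}w^{5/2}E_fT\ge c\,(\int f^{1/2}|f'|^{1/4})^2$. Here $T$ is the sample size and $c$ is a universal constant defined by a Brownian stopping problem. We prove the existence of one family of procedures, valid for every $w>0$, that attains this bound at every $f$ in the class with a bounded Lipschitz second derivative and a finite moment of order 60. We show that $0<c<0.87$. At these densities the guarantee therefore takes asymptotically fewer observations than the rules of Kundu and Martinsek (1997), whose error bounds hold only in the limit for fixed $f$. If the integral is positive, no valid procedure with a bounded number of stages attains the order $w^{-5/2}$. The lower bound, its attainment and the result on stages also hold, with another constant, for $L_1$ confidence balls of fixed radius.

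*Key words and phrases:* Density estimation, mean integrated absolute error, stopping rule, unimodality, asymptotic efficiency.

## 1. Introduction

Suppose that observations $X_1,X_2,\ldots$ are drawn one at a time from an unknown density $f$ on the real line. After $T$ of them we report an estimate $\hat f$, with Integrated Absolute Error

$$J=\int|\hat f-f|. \tag{1.1}$$

The case for this criterion and for its mean, the MIAE, is made by Devroye and Győrfi (1985). We ask how many observations are needed to make the MIAE at most a given $w>0$.

Stopping rules for densities have been studied for the value at a point (Carroll (1976)), for the mean integrated squared error (Martinsek (1992)) and for confidence bands (Xu and Martinsek (1995)). The $L_1$ problem was taken up by Kundu and Martinsek (1997). From an upper bound for the MIAE of the kernel estimate they derived the target sample size

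$$N_w^{OPT}=\frac{5^{5/2}}{16}\Big(\int K^2\Big)\Big(\int x^2K\Big)^{1/2}\Big(\int\sqrt f\Big)^2\Big(\frac12\int|f''|\Big)^{1/2}w^{-5/2}, \tag{1.2}$$

where the kernel $K$ is a symmetric density. They gave a two-stage rule with $ET/N_w^{OPT}\to1$ and $\limsup_{w\to0}EJ/w\le1$ for each fixed smooth $f$. They also gave sequential and two-stage rules for the targets, no smaller than (1.2), that go with preassigned bandwidths.

Two questions remain. A limit for fixed $f$ does not bound the MIAE at the value of $w$ actually used. Also, (1.2) comes from an upper bound for one estimator, so it does not tell us how many observations are necessary.

A true guarantee needs some restriction, because a finite sample cannot exclude rapid oscillation of the density (see Donoho (1988)). One possibility is a known smoothness class with a minimax criterion, as in Efroimovich (1989). We assume only a bound on the number of modes. Birgé (1987) showed that the minimax MIAE for decreasing densities is of order $n^{-1/3}$, with a constant that grows without limit with the product of their height and the length of their support. A fixed sample must therefore have size of order $w^{-3}$ when these quantities are bounded, and no fixed size suffices when they are not.

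We answer both questions in this setting. Consider all procedures that keep the MIAE below $w$ over the whole class. At a smooth $f$ with enough moments, the smallest expected sample size among them is asymptotically

$$c\,I(f)^2w^{-5/2},\qquad I(f)=\int f^{1/2}|f'|^{1/4}. \tag{1.3}$$

One procedure attains (1.3) at all such $f$, and (1.3) is smaller than (1.2). In contrast with the problem of Kundu and Martinsek, two stages are not enough, nor is any other fixed number.

The closest results that we know concern fixed samples. Diakonikolas *et al.* (2015) found the exponent $5/2$ for testing the identity of a discrete distribution with a bounded number of modes. Their bound is for the worst case, holds up to constants, and grows with the size of the domain. Testing rates that depend on the null distribution were obtained, up to constants and without shape restrictions, by Valiant and Valiant (2017) and Balakrishnan and Wasserman (2019). Shape restrictions have been used for confidence bands by Hengartner and Stark (1995) and Dümbgen (2003), and for $L_2$ confidence balls in regression by Bellec (2021). Cai *et al.* (2013) judged confidence intervals against the best valid interval at each individual function, and our benchmark is of that kind.

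Several of our tools are borrowed. Checking a pilot estimate with a quadratic statistic follows Robins and van der Vaart (2006). Product priors and their Gaussian limits are standard in nonparametric testing (Ingster and Suslina (2003)). The limiting stopping problem is one of tests of power one (Robbins (1970)). The additional difficulty here is that a bound on the *mean* error constrains the stopping rule at all distances from $f$ at once. We therefore solve a minimax problem over all local shapes and sizes of error, with a random sample size.

The paper is organized as follows. Section 2 gives the lower bound, the sequential procedure, the result on stages, and their proofs. Section 3 studies the constant. The appendix describes a conservative procedure that is held in reserve.

## 2. Guaranteeing the $L_1$ bound

Fix $k\ge2$. Let $\mathcal M_k$ be the set of densities for which the line can be cut into at most $k$ intervals with the density monotone inside each. Nothing is assumed about the cut points, height, support or smoothness. Thus $\mathcal M_2$ contains all unimodal densities. For $f\in\mathcal M_k$ the derivative exists a.e., and $I(f)\in[0,\infty]$ is well defined.

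A *procedure* is a possibly randomized stopping time $T$ together with an estimate $\hat f\in L_1$ based on $X_1,\ldots,X_T$. A *loss* is a nondecreasing function $\varphi$ on $[0,\infty)$ with $\sup\varphi>1$ and $0\le\varphi(x)\le C_\varphi x$ for some constant $C_\varphi$. A procedure is *valid* if

$$P_g(T<\infty)=1\quad\text{and}\quad E_g\,\varphi(\|\hat f-g\|_1/w)\le1\qquad\text{for all }g\in\mathcal M_k. \tag{2.1}$$

For $\varphi(x)=x$ this says that the MIAE is at most $w$. For $\varphi(x)=\alpha^{-1}1(x>1)$ it says that the ball of radius $w$ about $\hat f$ has confidence level $1-\alpha$. Let $n_w^*(f)$ be the infimum of $E_fT$ over all valid procedures, including those tailored to $f$.

The form of (1.3) can be guessed as follows. Near $x$, monotonicity allows oscillations of length $\delta(x)$ and height $|f'(x)|\delta(x)$. They move $f$ by about $\int|f'|\delta$ in $L_1$. If they are random, a sample of size $n$ carries information of order $n^2\int|f'|^4\delta^5/f^2$ about their presence. The least favorable choice is $\delta\propto f^{1/2}|f'|^{-3/4}$, which leads to $I(f)$. The constant depends on the shape of the oscillations, and we now define it.

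A *perturbation of length* $L$ is a right-continuous random function $v$ on $[0,L]$ such that $x+v(x)$ is nondecreasing, $v(0)=v(L)=0$, and $Ev(x)=0$ for all $x$. These conditions imply $|v|\le L$ and $E|v(x)-v(y)|\le2|x-y|$. Put

$$R_v(x,y)=L^{-1/2}Ev(x)v(y),\qquad m(v)=L^{-1}\int_0^L\min_{c}E|v(x)-c|\,dx. \tag{2.2}$$

For example, $v(x)=\pm\min(x,L-x)$ with a fair random sign has $m(v)=L/4$ and $\|R_v\|^2=L^5/144$. Unmarked norms and inner products are those of $L_2$.

Let $V=(v_1,\ldots,v_l)$ be perturbations of a common length and write $R_i=R_{v_i}$. Let $(W_1,\ldots,W_l)$ be a Brownian motion with covariance matrix $(\langle R_i,R_j\rangle)$, and put

$$Z_i(t)=\exp\{W_i(t^2)-t^2\|R_i\|^2/2\}. \tag{2.3}$$

Define

$$\gamma(V)=\inf\{E\tau:\ \varphi(m(v_i))\,EZ_i(\tau)\le1\text{ for all }i\},\qquad\gamma_\varphi=\sup_V\gamma(V),\qquad c_\varphi=\sqrt2\,\gamma_\varphi. \tag{2.4}$$

The infimum is over finite $\tau\ge0$ such that $\tau^2$ is a stopping time of some filtration in which $W$ is a Brownian motion. The constant $c_\varphi$ does not depend on $k$, and we shall see that $0<c_\varphi<\infty$.

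THEOREM 2.1. *For every loss and every $f\in\mathcal M_k$,*

$$\liminf_{w\to0}w^{5/2}n_w^*(f)\ge c_\varphi I(f)^2. \tag{2.5}$$

### 2.1 *Sequential procedure*

CONDITIONS. Let $\mathcal F_C$ be the set of densities with

$$\sup_x|f''(x)|+\sup_{x\ne y}\frac{|f''(x)-f''(y)|}{|x-y|}\le C,\qquad\int x^{60}f(x)\,dx\le C. \tag{2.6}$$

*Remark.* The first condition is the smoothness condition of Kundu and Martinsek (1997). We have not tried to minimize the order of the moment. Both conditions are needed only for efficiency, not for validity.

The procedure takes a small pilot sample and then tests the resulting estimate until it can be reported safely. It has constants $C,\epsilon,d,H,B$, with $H$ a multiple of $\epsilon$, and a *design*. A design consists of bounded, even, compactly supported functions $q_1,\ldots,q_l$ and functions $\psi_1,\ldots,\psi_{H/\epsilon}$ with values in $[0,1]$. Applied to an $\mathbb R^l$-valued process $Y$, it stops at time $j\epsilon$, if it has not yet stopped, with probability $\psi_j(Y(\epsilon),\ldots,Y(j\epsilon))$. The constants and the design are chosen in Subsection 2.4. We write $g(A)=\int_Ag$, and $F_n$ is the empirical measure.

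*Step 1.* Take $n_1=\lceil w^{-12/5}\rceil$ observations and put $e_w=n_1^{-1/2}\log n_1$. From a fixed sequence that is $L_1$-dense in $\mathcal F_C$, choose the first $p$ with $|p(A)^{1/2}-F_{n_1}(A)^{1/2}|\le2e_w$ for all intervals $A$. If there is none, go to Step 4. Otherwise put $\eta=w^{1/27}$, $\rho=\log(1/w)$, $D=[-w^{-1/56},w^{-1/56}]$, and define on $D$

$$\begin{gathered}a=p+\eta,\qquad s=|p'|+\eta,\qquad\hat I=\int_Da^{1/2}s^{1/4},\qquad\omega=a^{1/2}s^{1/4}/\hat I,\\ \delta=w\omega/s,\qquad h=s\delta/a,\qquad\Psi(x)=\int_0^x\frac{dy}{\delta(y)},\qquad n_0=\sqrt2\,\hat I^2w^{-5/2}.\end{gathered} \tag{2.7}$$

For an even function $q$ let $G_q(x,y)=h(x)h(y)q(\Psi(x)-\Psi(y))$ on $D^2$, and $G_q=0$ elsewhere. Further observations $X_1',X_2',\ldots$ are taken at the jumps of an auxiliary Poisson process $N(t)$ of rate $n_0$. Put

$$U_t(q)=\sum_{i<j\le N(t)}G_q(X_i',X_j')-tn_0\sum_{i\le N(t)}\int G_q(X_i',y)p(y)\,dy+\frac{t^2n_0^2}{2}\iint G_q(x,y)p(x)p(y)\,dx\,dy. \tag{2.8}$$

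Besides the functions of the design we use

$$q_0=\Gamma_d+\sum_{j\ge1,\ 2^j\le\rho}j^{-1}\Gamma_{2^j},\qquad\Gamma_M(z)=M^{-3/2}(M-|z|)_+. \tag{2.9}$$

*Step 2.* Apply the design to $Y(t)=(U_t(q_1),\ldots,U_t(q_l))$. If it stops at $t$ and $U_t(q_0)\le Bt^2/2$, end sampling and report $p$.

*Step 3.* Otherwise inspect the times $t=H,2H,4H,\ldots$ up to $w^{-20}$. At the first of them with $U_t(q_0)\le d^{5/2}t^2/4$, end sampling and report $p$.

*Step 4.* If nothing has been reported, run the procedure of the appendix on new observations, with $\beta=w^2$.

THEOREM 2.2. *For every loss and every $k\ge2$ there are procedures $(T_w,\hat f_w)$, valid for every $w>0$, with the following property. If $f\in\mathcal M_k$ satisfies (2.6) for some finite $C$, then as $w\to0$*

$$w^{5/2}E_fT_w\to c_\varphi I(f)^2\qquad\text{and}\qquad E_fT_w/n_w^*(f)\to1. \tag{2.10}$$

*Remark.* The procedures do not depend on $f$ or on its bound $C$, because their constants are allowed to change slowly with $w$. By Theorem 2.1 they cannot be improved to first order at even one such $f$. The design comes from a separation argument and the constants from a diagonal argument. The theorem thus identifies what is attainable, but it does not provide a ready-made algorithm.

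### 2.2 *Two-stage and multistage procedures*

A procedure has at most $r$ stages if $T=T_r$, where $0=T_0\le T_1\le\cdots\le T_r$ and each $T_{j+1}$ is determined by the first $T_j$ observations and the randomization.

THEOREM 2.3. *Let $f\in\mathcal M_k$ with $I(f)>0$, and let $T_w$ be the sample sizes of valid procedures.*

(i) *If the number of stages is bounded, then $w^{5/2}E_fT_w\to\infty$ as $w\to0$.*

(ii) *There is no constant $H$ such that $P_f(T_w\le Hw^{-5/2})\to1$.*

*Remark.* By (ii), the property $T_w/N_w^{OPT}\to1$ a.s. is incompatible with a guarantee over the unimodal densities. An efficient valid sample size stays random in the limit.

### 2.3 *Proofs of Theorems* 2.1 *and* 2.3

We may assume $I(f)>0$. Fix $0<I_0<I(f)$, $\epsilon>0$ and a family $V$ of length $L$. In this subsection $w'=(1+\epsilon)w$ and $n_0=\sqrt2I_0^2w'^{-5/2}$.

By the theorems of Egorov and Lusin, the open intervals of monotonicity contain a compact set $\mathcal E$ with the following properties. The restrictions of $f$ and $f'$ to $\mathcal E$ are continuous and nonzero, the difference quotients of $f$ converge uniformly at the points of $\mathcal E$, and $\int_{\mathcal E}f^{1/2}|f'|^{1/4}>I_0$.

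Cover $\mathcal E$ from left to right by disjoint blocks $\mathcal B_b=[x_b,x_b+L\delta_b)$, where $x_b$ is the first uncovered point of $\mathcal E$ and

$$a_b=f(x_b),\qquad s_b=|f'(x_b)|,\qquad\delta_b=w'a_b^{1/2}s_b^{-3/4}/I_0.$$

The weights $\omega_b=L\delta_ba_b^{1/2}s_b^{1/4}/I_0$ are of order $w$, and their sum exceeds 1 for small $w$. Discard blocks so that $\sum\omega_b\to1$. The number left is of order $1/w$.

Put $\Delta_b=\{f(x_b+L\delta_b)-f(x_b)\}/L$ and $y_b(x)=\{f(x)-f(x_b)\}/\Delta_b$. Then $y_b$ is a nondecreasing map of $\mathcal B_b$ into $[0,L]$. Uniformly in $b$ and $y$, we have $|\Delta_b|\sim s_b\delta_b$ and $y_b(x_b+\delta_by)\to y$. Given $i$, take independent copies $v^{(b)}$ of $v_i$ and set

$$g=f+\sum_be_b,\qquad e_b(x)=\Delta_bv^{(b)}(y_b(x))\,1(x\in\mathcal B_b). \tag{2.11}$$

On $\mathcal B_b$ we have $g=f(x_b)+\Delta_b\{y_b+v^{(b)}(y_b)\}$. This is monotone in the same direction as $f$ and lies between the values of $f$ at the ends of the block. Hence $\bar g=g/\int g$ belongs to $\mathcal M_k$.

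Consider a Poisson measure with intensity $n_0\,dt\,g(x)\,dx$. Its marks $x$, in order of arrival, are i.i.d. with density $\bar g$ and independent of the arrival times. Run the procedure on these marks, and let $S$ be the time at which it stops. Let $P_i$ be the joint law when $g$ is drawn as in (2.11), and $P_f$ the law when $g=f$. Then $E_fS=E_fT/n_0$. Let $Z_{i,w}(t)$ be the likelihood ratio of $P_i$ to $P_f$ for the data up to time $t$.

LEMMA 2.1. *Under $P_f$, the finite-dimensional distributions of $(Z_{i,w})_{i\le l}$ converge to those of (2.3), and $E_fZ_{i,w}(t)^2$ stays bounded for each $t$.*

PROOF. We have $Z_{i,w}=\prod_bZ_{ib}$, where the factors have mean one and are independent over blocks. By the exponential formula for Poisson measures,

$$E_fZ_{ib}(t)Z_{jb}(t')=E\exp\{(t\wedge t')\kappa\},\qquad\kappa=n_0\int ee'/f,$$

where $e,e'$ are independent versions of $e_b$ built from $v_i,v_j$. Here $\kappa=O(w^{1/2})$ and $E\kappa=0$. Since $R_i$ and $R_j$ are continuous,

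$$E\kappa^2/2=\tfrac12n_0^2s_b^4\delta_b^6a_b^{-2}L\{\langle R_i,R_j\rangle+o(1)\}=\omega_b\{\langle R_i,R_j\rangle+o(1)\}.$$

The covariances summed over $b$ therefore tend to $(t\wedge t')^2\langle R_i,R_j\rangle$. This also bounds the second moments of the products.

For four independent versions $e^1,\ldots,e^4$ and $A\subset\{1,2,3,4\}$ with $|A|\ge2$, put $\kappa_A=n_0\int f\prod_{j\in A}(e^j/f)$. Then $\kappa_A=O(w^{|A|-3/2})=O(w^{|A|/4})$, and

$$E_f(Z_{ib}(t)-1)^4=\sum_{A'\subset\{1,2,3,4\}}(-1)^{|A'|}E\exp\Big(t\sum_{A\subset A',\,|A|\ge2}\kappa_A\Big).$$

Expand in monomials of the $\kappa_A$. Those that miss an index cancel. Those that contain some index exactly once have mean zero. The others have $\sum|A|\ge8$, so the fourth moment is $O(w^2)$, and its sum over $b$ tends to zero.

By Lyapunov's theorem the sums $\sum_b(Z_{ib}(t)-1)$ converge jointly to $W_i(t^2)$. Moreover $\max_b|Z_{ib}(t)-1|\to0$ and $\sum_b(Z_{ib}(t)-1)^2\to t^2\|R_i\|^2$ in probability. Expanding the logarithm of the product completes the proof.

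LEMMA 2.2. *For valid procedures and each fixed $H$, $\ \limsup_{w\to0}\varphi(m(v_i))P_i(S\le H)\le1$.*

PROOF. We may assume $m_i=m(v_i)>0$. For any fixed $f_1\in L_1$, the variables $\int_{\mathcal B_b}|f_1-f-e_b|$ are independent and have ranges of length $O(w^2)$. Their total mean is at least

$$\sum_bLs_b\delta_b^2\{m_i+o(1)\}=w'\{m_i+o(1)\}.$$

Also $\int g-1$ is a sum of independent centered terms of size $O(w^2)$, and $\|g-\bar g\|_1=|\int g-1|$. By Hoeffding's inequality, $\|f_1-\bar g\|_1\le m_iw$ has probability at most $3e^{-c_1/w}$, with $c_1>0$ not depending on $f_1$.

The event $\{S\le H,\ \|\hat f-\bar g\|_1\le m_iw\}$ thus has probability at most $3e^{-c_1/w}$ if the data are generated under $P_f$, independently of $g$. For each fixed $g$, the likelihood ratio up to time $H$ has second moment $\exp\{Hn_0\int(g-f)^2/f\}=\exp\{O(w^{-1/2})\}$. By the Cauchy–Schwarz inequality, the $P_i$-probability of the event tends to zero. Averaging (2.1) over $\bar g$ gives the result.

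PROOF OF THEOREM 2.1. Take valid procedures along a sequence $w\to0$ for which $E_fS$ has a finite limit. Along a subsequence, $S$ and the values $Z_{i,w}(t)$ at rational $t$ converge jointly in law to some $\tau$ and $Z_i(t)$. By Lemma 2.1, $Z$ extends to a continuous process with the law (2.3). Also $E\tau\le\lim E_fS$.

For rational $t<t'$, the increment $Z_{i,w}(t')-Z_{i,w}(t)$ is orthogonal to every bounded continuous function of $S\wedge t$ and finitely many likelihood ratios at rational times up to $t$. By uniform integrability this passes to the limit. So the $Z_i$ are continuous martingales in the right-continuous filtration generated by $Z$ and $\tau\wedge t$, in which $\tau$ is a stopping time. By Itô's formula and Lévy's characterization, $W$ is a Brownian motion in this filtration, indexed by $t^2$.

For rational $H$ we have $P_i(S\le H)=E_f[Z_{i,w}(H);S\le H]$. Optional stopping and Lemma 2.2 give

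$$\varphi(m(v_i))E[Z_i(\tau);\tau<H]=\varphi(m(v_i))E[Z_i(H);\tau<H]\le1.$$

Letting $H\to\infty$ shows that $\tau$ is feasible in (2.4), so $E\tau\ge\gamma(V)$. Consequently

$$\liminf_{w\to0}w^{5/2}n_w^*(f)\ge\sqrt2\,\gamma(V)I_0^2(1+\epsilon)^{-5/2}.$$

Now let $\epsilon\to0$ and $I_0\uparrow I(f)$, and take the supremum over $V$.

PROOF OF THEOREM 2.3. Choose a single perturbation $v_1$ with $\varphi(m(v_1))>1$. With probability tending to one, more than $Hn_0$ marks arrive by time $2H$. By Lemma 2.1 and the Cauchy–Schwarz inequality, an event $A$ determined by the first $Hn_0$ observations and the randomization satisfies

$$P_1(A)\le C_HP_f(A)^{1/2}+o(1). \tag{2.12}$$

If (i) fails, $T_w/n_0$ is tight under $P_f$ along a sequence. Apply (2.12) to $\{T_j\le Hn_0,\ T_{j+1}>H'n_0\}$, choosing first $H$ and then $H'$ large. Induction on $j$ shows that $T_w/n_0$ is tight under $P_1$. If (ii) fails, (2.12) gives this tightness directly.

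In either case $S$ is tight under $P_1$. This contradicts Lemma 2.2, since $\varphi(m(v_1))>1$.

### 2.4 *Proof of Theorem* 2.2

We first choose the design in a Gaussian problem. We then show that this problem describes the procedure uniformly over $\mathcal M_k$.

Let $\mathcal U$ be the set of functions $u$ on the line for which $z+u(z)$ is nondecreasing, with the topology of local $L_1$ convergence. We use right-continuous versions. For $z>0$ we have $u(-z)-z\le u(0)\le u(z)+z$. Averaging gives

$$|u(0)|\le\frac M2+\frac1M\max\Big(\Big|\int_0^Mu\Big|,\Big|\int_{-M}^0u\Big|\Big),\qquad M>0. \tag{2.13}$$

For a stationary process $u$ with paths in $\mathcal U$ write

$$m(u)=E|u(0)|,\qquad r_u(z)=Eu(0)u(z),\qquad\zeta_M(u)=M^{-3/2}E\Big(\int_0^Mu\Big)^2=\langle r_u,\Gamma_M\rangle.$$

By (2.13),

$$E[u(0)^2;|u(0)|>M]\le8M^{-1/2}\zeta_M(u). \tag{2.14}$$

Let $\mathcal S_B$ be the set of laws of such processes with $\sum_{j\ge1}j^{-1}\zeta_{2^j}(u)\le B$.

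LEMMA 2.3. *The set $\mathcal S_B$ is weakly compact. The maps $u\mapsto m(u)$ and $u\mapsto r_u\in L_2[-L,L]$ are continuous on it for every $L$.*

PROOF. At $M=2^j$ the right side of (2.14) is at most $8Bj2^{-j/2}$, so $u(0)^2$ is uniformly integrable over $\mathcal S_B$. Helly's selection theorem gives tightness, and Fatou's lemma shows that $\mathcal S_B$ is closed.

A stationary process in $\mathcal U$ is a.s. continuous at any given point. Weak convergence therefore implies convergence of the law of $(u(0),u(z))$. By uniform integrability, $m(u)$ converges and $r_u(z)$ converges boundedly.

Given a design, let $P_u$ be the law under which

$$Y(t)=t^2(\langle r_u,q_i\rangle)_{i\le l}+\tilde W(t^2),$$

where $\tilde W$ is a Brownian motion with covariance matrix $(\langle q_i,q_j\rangle)$. Let $\tau$ be the time at which the design stops, with $\tau=\infty$ if it never does. The subscript 0 refers to $u=0$.

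LEMMA 2.4. *Let $\varphi$ be continuous. For all $\epsilon,H,B$ there is a design with continuous $\psi_j$ such that*

$$E_0(\tau\wedge H)<\gamma_\varphi+2\epsilon,\qquad\varphi(m(u))P_u(\tau<\infty)<1+\epsilon\quad\text{for all }u\in\mathcal S_B. \tag{2.15}$$

PROOF. If $\gamma_\varphi=\infty$, use a design that never stops. Suppose that $\gamma_\varphi<\infty$.

*Reduction to a prior.* Suppose the $q_i$ are supported in $[-L,L]$. The laws of $(Y(j\epsilon))_{j\le H/\epsilon}$ under $u$ and $u'$ differ in total variation by at most $H\|r_u-r_{u'}\|_{L_2[-L,L]}$. Their densities with respect to $P_0$ have bounded second moments. Hence $P_u(\tau<\infty)$ is continuous in $u$, and measurable $\psi_j$ can be replaced by continuous ones with a uniformly small effect. It suffices to find a measurable design.

A random mixture of two designs is again a design. So the pairs

$$\big(E_0(\tau\wedge H)-\gamma_\varphi-2\epsilon,\quad u\mapsto\varphi(m(u))P_u(\tau<\infty)-1-\epsilon\big)$$

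form a convex subset of $\mathbb R\times C(\mathcal S_B)$. If it missed the open cone of strictly negative elements, the Hahn–Banach theorem would give a nonzero positive linear functional that is nonnegative on it. It is therefore enough to find, for each probability measure $\Pi$ on $\mathcal S_B$, a design satisfying the first inequality of (2.15) and the $\Pi$-average of the second.

*From stationary processes to perturbations.* Let $\kappa$ be a small negative power of 2, and let $M=2^j$ and $L=M/\kappa^2$. Consider $u\in\mathcal S_B$ with $\zeta_M(u)\le1$. Replace $u(z)$ by $-u(-z)$ with probability $1/2$. This leaves $m(u)$ and $r_u$ unchanged and makes each $u(z)$ symmetric.

Let $A$ be the event that $|u(iM)|>M$ for some integer $0\le i\le\kappa^{-2}$. Since $\sup_{[0,L]}|u|\le M+\max_i|u(iM)|$, (2.14) gives

$$e:=E\Big[\sup_{[0,L]}u^2;A\Big]\le64\kappa^{-2}M^{-1/2}\zeta_M(u).$$

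Take $M$ so large that $64\kappa^{-2}M^{-1/2}\le\kappa$. Then $P(A)\le\kappa$ and $E[\sup_{[0,L]}|u|;A]\le\kappa$. On $[0,L]$ define

$$\tilde u(x)=u(x)1_{A^c}+E[u(x);A],\qquad\chi(x)=\min\Big(1,\frac x{\kappa L},\frac{L-x}{\kappa L}\Big),\qquad v=\frac{\chi\tilde u}{1+4\kappa}.$$

The process $\tilde u$ has mean zero, is bounded by $3M$, and has difference quotients at least $-1-\kappa$. Those of $\chi\tilde u$ are at least $-1-\kappa-3M/(\kappa L)=-1-4\kappa$. Thus $v$ is a perturbation of length $L$.

By symmetry of $u(x)$ we have $m(v)\ge(1-\kappa)(m(u)-\kappa)/(1+4\kappa)$. Since $m$ is bounded on $\mathcal S_B$, we can fix $\kappa$ so that always $\varphi(m(u))\le\varphi(m(v))+\epsilon/4$.

Define a linear map from the even functions in $L_2[-L,L]$ to $L_2([0,L]^2)$ by

$$(\Phi r)(x,y)=(1+4\kappa)^{-2}L^{-1/2}\chi(x)\chi(y)r(x-y).$$

Its norm is at most one. Since $|E\tilde u(x)\tilde u(y)-r_u(x-y)|\le2e$,

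$$\|R_v-\Phi r_u\|\le2e\sqrt L\le128\kappa^{-3}\zeta_M(u). \tag{2.16}$$

*Choice of the scale.* We have $\sum_jj^{-1}\int\zeta_{2^j}\,d\Pi\le B$, while $\sum_jj^{-1}=\infty$. So for any $\epsilon'\in(0,1)$ there are arbitrarily large $M=2^j$ for which $\mathcal S'=\{u\in\mathcal S_B:\zeta_M(u)\le\epsilon'\}$ has $\Pi$-measure at least $1-\epsilon'$.

By compactness, choose $u_1,\ldots,u_l\in\mathcal S'$ so that each $u\in\mathcal S'$ has an index $i$ with

$$\|\Phi r_u-\Phi r_{u_i}\|\le\epsilon',\qquad\varphi(m(u))\le\varphi(m(u_i))+\epsilon/4.$$

Let $V=(v_1,\ldots,v_l)$ be the corresponding perturbations.

*The design.* Take $\tau_0$ feasible in (2.4) with $E\tau_0<\gamma_\varphi+\epsilon$. Round it up to a positive multiple of $\epsilon$, and replace values above $H$ by $\infty$. Future increments of $W$ are independent of the filtration. By conditioning, we may therefore regard the result as a randomized stopping rule for the sequence $W((j\epsilon)^2)$. If the drift $t^2(\langle R_i,R_j\rangle)_j$ is added to $W(t^2)$, this rule stops with probability $E[Z_i(H);\tau_0\le H]\le EZ_i(\tau_0)$.

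Put $q_j=\Phi^*R_j$. These functions are bounded, even and supported in $[-L,L]$. The matrix $(\langle R_i,R_j\rangle-\langle q_i,q_j\rangle)$ is nonnegative definite. Add to $Y(t)$ an independent Brownian motion with this covariance, evaluated at $t^2$, and apply the rule to the sum. Averaging over the added noise gives a design.

Under $P_u$ the sum has the law of $W(t^2)+t^2(\langle\Phi r_u,R_j\rangle)_j$. Thus $E_0(\tau\wedge H)<\gamma_\varphi+2\epsilon$. For $u\in\mathcal S'$ with index $i$, (2.16) gives

$$P_u(\tau<\infty)\le EZ_i(\tau_0)+H(1+128\kappa^{-3})\epsilon'.$$

Since $EZ_i(\tau_0)\le1$ and $\varphi(m(u))\le\varphi(m(v_i))+\epsilon/2$, we obtain

$$\int\varphi(m(u))P_u(\tau<\infty)\,d\Pi\le1+\epsilon/2+O(\epsilon').$$

The implied constant does not depend on $M$, so a small $\epsilon'$ completes the proof.

We now return to the procedure. Call $(g,p)$ a *close pair* if $g\in\mathcal M_k$, $p\in\mathcal F_C$, and $|g(A)^{1/2}-p(A)^{1/2}|\le3e_w$ for all intervals $A$. All order symbols below are uniform over close pairs. Put $\mu=\|g-p\|_1/w$.

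LEMMA 2.5. *Let $g\in\mathcal M_k$. Outside an event whose probability is smaller than every power of $w$, uniformly in $g$, any $p$ found in Step 1 forms a close pair with $g$, and some $p$ is found if $g\in\mathcal F_C$. For close pairs, $\hat I$ is bounded away from $0$ and $\infty$, and*

$$\int_A|g-p|=O(w^{5/3})\ \text{ for intervals of length at most }w^{19/20},\qquad\int_{D^c}|g-p|=o(w). \tag{2.17}$$

*If also $g\in\mathcal F_C$, then $\|g-p\|_\infty=O(\rho w^{36/35})$ and $\hat I-I(g)\to0$.*

PROOF. We use the Vapnik–Chervonenkis relative deviation inequalities (Boucheron *et al.* (2005), Theorem 5.1). For intervals $A$, each of

$$\sup_A\frac{g(A)-F_n(A)}{g(A)^{1/2}}\qquad\text{and}\qquad\sup_A\frac{F_n(A)-g(A)}{F_n(A)^{1/2}}$$

exceeds $x$ with probability at most $4(2n+1)^2e^{-nx^2/4}$. Taking $n=n_1$ and $x=e_w$ gives $\sup_A|g(A)^{1/2}-F_{n_1}(A)^{1/2}|\le e_w$ outside an event of the stated size. The first assertion follows.

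Over $\mathcal F_C$, the quantities $\|p\|_\infty$, $\|p'\|_\infty$ and $\int\sqrt p$ are bounded, and $\int_{D^c}\sqrt p\to0$ uniformly. The moment condition keeps $\|p\|_\infty$ away from zero. Also

$$I(p)\ge\|p'\|_\infty^{-3/4}\int p^{1/2}|p'|\ge\tfrac23\|p'\|_\infty^{-3/4}\|p\|_\infty^{3/2}.$$

Because $|D|\eta^{1/2}\to0$, we have $\hat I-I(p)\to0$. This gives the bounds on $\hat I$.

For a close pair, $|g(A)-p(A)|\le6e_wp(A)^{1/2}+9e_w^2$. When $|A|\le w^{19/20}$ this is $O(\rho w^{67/40})=O(w^{5/3})$. Let $c$ be a value of $p$ on such an interval $A$. Then $A$ splits into at most $2k$ intervals on which $g-c$ has constant sign, and $\int_A|p-c|=O(w^{19/10})$. This proves the first part of (2.17). The second follows from $p(D^c)\le Cw^{60/56}$ and $g(D^c)\le2p(D^c)+36e_w^2$.

Finally let $g\in\mathcal F_C$ and $\lambda=e_w^{2/7}$. Then $\int_x^{x+y}(g-p)=O(\lambda^4)$ for $0\le y\le\lambda$. By (2.6), the cubic Taylor polynomial of this function of $y$ is also $O(\lambda^4)$ on $[0,\lambda]$. Its coefficients therefore satisfy $(g-p)(x)=O(\lambda^3)$ and $(g-p)'(x)=O(\lambda^2)$. The last assertions follow.

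We use $\xi=\Psi(x)$ as a coordinate on $D$. The probability density $\omega$ becomes $\nu=\omega\delta$, which we extend by zero. From (2.7),

$$\delta=O(w^{35/36}),\quad\nu=O(w^{9/10}),\quad h^2=O(w^2/\eta),\quad(s\delta^2)^{-1}=O(w^{-2}/\eta),\quad n_0hs\delta^2=\sqrt{2\nu}. \tag{2.18}$$

Thus an interval of $\xi$-length $O(\rho)$ has $x$-length at most $w^{19/20}$ for small $w$. As functions of $\xi$, the logarithms of $a,s,\delta,\nu$ have Lipschitz constants $O(w^{35/36}/\eta)=O(w^{9/10})$ on $\Psi(D)$.

Put $y=\sqrt\nu\,(g-p)/(s\delta)$ on $\Psi(D)$ and $y=0$ elsewhere, and define

$$\theta(q)=\iint q(\xi-\xi')y(\xi)y(\xi')\,d\xi\,d\xi'. \tag{2.19}$$

In the next two lemmas $q$ is even, supported in $[-\rho,\rho]$, and bounded in the supremum and $L_2$ norms as $w\to0$. This includes $q_0$. Indeed $\langle\Gamma_M,\Gamma_{M'}\rangle\le(M/M')^{1/2}$ for $M\le M'$, and $\sum j^{-2}<\infty$, so both norms of $q_0$ have bounds depending only on $d$.

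LEMMA 2.6. *For a close pair, with observations from $g$,*

$$EU_t(q)=t^2\theta(q),\qquad\operatorname{Var}U_t(q)=t^2\{\|q\|^2+o(1)\}+O(w^{1/25}\mu t^3),$$

*uniformly in $t$. If $\mu$ stays bounded and $q_1,\ldots,q_l$ are fixed, the finite-dimensional distributions of $(U_t(q_i)-t^2\theta(q_i))_{i\le l}$ converge to those of $\tilde W(t^2)$. If $g\in\mathcal F_C$, then $\mu\to0$ and $\theta(q)\to0$.*

PROOF. Write (2.8) in terms of the compensated Poisson measure up to time $t$. It is a sum of three orthogonal terms. The constant term is $\frac12t^2n_0^2\iint G_q\,(g-p)\otimes(g-p)$, which equals $t^2\theta(q)$ by the identity in (2.18). The second is the single integral of $t\ell$, where $\ell(x)=n_0\int G_q(x,x')(g-p)(x')\,dx'$. The third is the double integral of $G_q/2$.

By (2.17) and (2.18),

$$\sup|G_q|=O(w^2/\eta),\qquad\sup_xn_0\int|G_q(x,\cdot)|(g+p)=O(w^{9/20}/\eta),\qquad\sup|\ell|=O(w^{7/6}/\eta). \tag{2.20}$$

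The single integral has variance

$$t^3n_0\int\ell^2g\le t^3\sup|\ell|\cdot n_0w\mu\cdot O(w^{9/20}/\eta)=O(t^3\mu w^{7/60}/\eta^2)=O(w^{1/25}\mu t^3).$$

The double integrals for $(t,q)$ and $(t',q')$ have covariance $\frac12(t\wedge t')^2n_0^2\iint G_qG_{q'}\,g\otimes g$. Summing (2.17) over $D$ gives $\int_D|g-p|=O(w^{2/3})$. By (2.20), replacing $g$ by $p$ changes the coefficient of $(t\wedge t')^2$ by $O(w^{-1/2+2/3+9/20}/\eta^2)=o(1)$. After the replacement that coefficient is

$$\iint(qq')(\xi-\xi')b(\xi)b(\xi')\,d\xi\,d\xi',\qquad b=\sqrt\nu\,p/a.$$

Now $\|b-\sqrt\nu\|^2=\int_D\omega(\eta/a)^2=O(|D|\eta^{1/2})\to0$. Also $\int\{\nu(\xi)\nu(\xi+z)\}^{1/2}d\xi\to1$ uniformly for $|z|\le\rho$. So the coefficient is $\langle q,q'\rangle+o(1)$.

For normality we use Theorem 2 of Peccati and Taqqu (2008). It applies to double Poisson integrals of bounded symmetric kernels $F$ that live on sets of finite nonatomic measure, which can be identified with intervals of the half-line. If $2\|F\|^2$ converges, these integrals are asymptotically normal provided that

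$$\iint F^4,\qquad\iint\Big(\int F(z,x)F(z,x')\,dz\Big)^2dx\,dx',\qquad\int\Big(\int F(z,x)^2dz\Big)^2dx$$

all tend to zero, the integrals being taken with respect to the control measure. By Schur's bound on the operator norm, it suffices that $\sup|F|\to0$ and $\sup_x\int|F(z,x)|\,dz\to0$. By (2.20) this holds for every fixed linear combination of our double integrals, with control measure $n_0\,dt\,g(x)\,dx$. The Cramér–Wold device gives joint convergence.

If $g\in\mathcal F_C$, Lemma 2.5 and the bound $1/\omega=O(\eta^{-3/4})$ give

$$\|y\|^2=\int_D\frac{(g-p)^2}{w^2\omega}=O(\rho^2w^{2/35-1/56-1/36}),$$

and the exponent is positive. Finally $|\theta(q)|\le\|q\|_1\|y\|^2$ and $\mu\le\|y\|+o(1)$.

LEMMA 2.7. (i) *For small $w$, every close pair with $\mu>2d$ has $\theta(q_0)\ge d^{1/2}\mu^2/8$.*

(ii) *Take close pairs with $\theta(q_0)\le B$ along a sequence $w\to0$. There are a subsequence and $u\in\mathcal S_B$ such that $\mu\to m(u)$ and $\theta(q)\to\langle r_u,q\rangle$ for every fixed $q$.*

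PROOF. Call the images under $\Psi$ of the ends of $D$, and of the cut points of $g$ in $D$, *special*. There are at most $k+1$ of them. Between consecutive special points put $u^\circ=\pm(g-p)/(s\delta)$, with the sign that makes $\pm g$ nondecreasing.

By (2.17) and (2.18), the integral of $|u^\circ|$ over any unit $\xi$-interval is $O(w^{-1/3}/\eta)=O(w^{-2/5})$. By monotonicity, a value of $g$ lies between its values on the two neighboring unit intervals. Hence $|u^\circ|=O(w^{-2/5})$ at distance at least 1 from the special points. There, as measures,

$$du^\circ\ge-\{|p'|/s+O(w^{9/10}|u^\circ|)\}\,d\xi\ge-d\xi$$

for small $w$, because $|p'|/s=1-\eta/s$ and $w^{1/2}=o(\eta)$.

Let $\Xi$ have density proportional to $\nu$ on the points farther than $3\rho$ from the special ones. Put $u_w(z)=u^\circ(\Xi+z)$ for $|z|\le2\rho$, and extend it by constants. Then $u_w\in\mathcal U$.

The values of $\xi$ excluded from the range of $\Xi$ contribute $O(w^{9/10}(\rho w^{-2/5})^2)=O(\rho^2w^{1/10})$ to (2.19). Elsewhere, replacing $\{\nu(\xi)\nu(\xi')\}^{1/2}$ by the density of $\Xi$ causes a relative error $O(\rho w^{9/10})$, and so a total error of the same order as before. The same reasoning applies to $\mu=\int|u^\circ|\nu+o(1)$. Therefore

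$$\theta(q)=\int q(z)Eu_w(0)u_w(z)\,dz+o(1),\qquad\mu=E|u_w(0)|+o(1). \tag{2.21}$$

A bounded shift changes the law of $\Xi$ by $O(w^{9/10})$ in total variation. It thus changes the second moments of $u_w$ on bounded sets by $O(w^{1/10})$. For fixed $M$ and bounded $z$ it follows that

$$\theta(\Gamma_M)=M^{-3/2}E\Big(\int_z^{z+M}u_w\Big)^2+o(1). \tag{2.22}$$

Note also that $\theta(\Gamma_M)\ge0$, since $\Gamma_M$ is a positive definite function.

From (2.13), (2.21) and (2.22) with $M=d$,

$$\mu\le d/2+\{2d^{-1/2}\theta(q_0)\}^{1/2}+o(1),$$

which proves (i).

Under the hypothesis of (ii), (2.13) and (2.22) give

$$\limsup E[u_w(z)^2;|u_w(z)|>2^j]\le8Bj2^{-j/2},$$

uniformly for bounded $z$. As in Lemma 2.3, a subsequence of $u_w$ converges in law to some $u$. The bound on shifts makes $u$ stationary, and (2.22) with Fatou's lemma gives $u\in\mathcal S_B$. Uniform integrability and (2.21) complete the proof.

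PROOF OF THEOREM 2.2. First let $\varphi$ be continuous, and fix $C$ and $\epsilon$. Choose $d\le1$ with $\varphi(2d)\le\epsilon$. We choose $H\ge1$ and then $B\ge1$ below, and finally take the design from Lemma 2.4. Condition on a pilot sample that gives a close pair, and write $\theta_0=\theta(q_0)$. For small $w$, Lemma 2.6 gives

$$\operatorname{Var}U_t(q_0)\le c_2(t^2+w^{1/30}\mu t^3). \tag{2.23}$$

The constants $c_2,c_3,c_4$ depend only on $d$ and $\varphi$, and $c_5$ depends also on $\epsilon$ and $H$.

*Risk from Step 3.* If $\mu\le2d$, reporting $p$ incurs a loss of at most $\epsilon$. If $\mu>2d$, Lemma 2.7(i) gives $\theta_0\ge d^{1/2}\mu^2/8\ge d^{5/2}/2$. A report at time $t$ then requires $U_t(q_0)\le t^2\theta_0/2$. By Chebyshev's inequality its contribution to the risk is at most

$$C_\varphi\mu\cdot4c_2(t^{-2}+\mu t^{-1})/\theta_0^2\le c_3/t.$$

The sum over $t=H,2H,\ldots$ is at most $\epsilon$ if $H$ is large.

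*Risk from Step 2.* Suppose $\theta_0>B$. A report again requires $U_t(q_0)\le t^2\theta_0/2$, and Lemma 2.7(i) gives $\mu^2\le\max(4d^2,8d^{-1/2}\theta_0)$. Chebyshev's inequality at the $H/\epsilon$ inspection times bounds the risk by $c_5/B$. This is at most 1 if $B$ is large.

Now take any sequence of close pairs with $\theta_0\le B$ and $w\to0$. The probability that the design stops is the expectation of a bounded continuous function of $(Y(j\epsilon))_j$. By Lemmas 2.6 and 2.7(ii), along a subsequence,

$$\varphi(\mu)P(\text{the design stops})\to\varphi(m(u))P_u(\tau<\infty)<1+\epsilon.$$

The risk from Step 2 is thus at most $1+\epsilon+o(1)$, uniformly over close pairs.

By Lemma A.1, Step 4 adds $O(w)$ to the risk. The exceptional event of Lemma 2.5 adds $o(1)$, since the loss never exceeds $2C_\varphi/w$. Hence

$$\sup_{g\in\mathcal M_k}E_g\varphi(\|\hat f-g\|_1/w)\le1+2\epsilon+o(1). \tag{2.24}$$

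*Sample size.* Let $f\in\mathcal M_k\cap\mathcal F_C$. By Lemma 2.6, all drifts tend to zero. The mean of the design's stopping time, truncated at $H$, therefore tends to $E_0(\tau\wedge H)$. The condition on $U_t(q_0)$ in Step 2 fails with probability at most $c_5/B^2$. For large $B$ this adds at most $\epsilon$ to the mean time.

In Step 3, (2.23) shows that the procedure continues past time $t$ with probability at most $c_4(t^{-2}+w^{1/30}t^{-1})$. The mean time spent after $H$ is therefore at most $2c_4/H+O(\rho w^{1/30})$, which is at most $\epsilon+o(1)$ for large $H$.

Step 4 is reached with probability $O(w^{20})$ and then uses $O(w^{-16})$ observations on average. The pilot sample and the exceptional event contribute $o(w^{-5/2})$. By optional stopping, the mean number of observations in Steps 2 and 3 is $n_0$ times the mean time. Since $\hat I-I(f)\to0$, uniformly over these $f$,

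$$w^{5/2}E_fT\le\sqrt2\,I(f)^2\{\min(\gamma_\varphi+2\epsilon,H)+2\epsilon+o(1)\}. \tag{2.25}$$

*Removing the slack.* Apply the construction to the loss $(1+3\epsilon)\varphi$. By (2.24), the procedure is valid for $\varphi$ when $w$ is small. Comparing (2.25) with Theorem 2.1 at the normal density shows that $\gamma_\varphi<\infty$ for every continuous loss.

Mixing stopping times in (2.4) shows that $\beta\mapsto\gamma_{\varphi/\beta}$ is convex. It is finite near $\beta=1$, and hence continuous there. So $\gamma_{(1+3\epsilon)\varphi}\to\gamma_\varphi$ as $\epsilon\to0$.

For a general loss, $\gamma_\varphi<\infty$ follows from $\varphi(x)\le C_\varphi x$. Let $\tilde\varphi(x)$ be the average of $\varphi(zx)$ over $1/(1+\epsilon)\le z\le1$. It is a continuous loss with $\varphi(x/(1+\epsilon))\le\tilde\varphi(x)\le\varphi(x)$. Thus $\gamma_{\tilde\varphi}\le\gamma_\varphi$, and a procedure valid for $\tilde\varphi$ at accuracy $w/(1+\epsilon)$ is valid for $\varphi$ at accuracy $w$.

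For each large integer $j$ we have now obtained a number $w_j>0$ and procedures, valid for all $w\le w_j$, with

$$w^{5/2}E_fT\le(c_\varphi+1/j)I(f)^2\qquad\text{for all }f\in\mathcal M_k\cap\mathcal F_j.$$

We may take $w_j$ strictly decreasing to zero. Use the $j$th procedure when $w_{j+1}<w\le w_j$. For the remaining large $w$ use the procedure of the appendix, with $\beta$ so small that $3C_\varphi\beta\le w$. This family is valid for every $w$. Theorem 2.1 and the positivity of $c_\varphi$, shown at the start of the next section, give (2.10).

## 3. The size of the constant

Let $W$ be a standard Brownian motion and $Z(t)=\exp\{W(t^2)-t^2/2\}$. For $0<\alpha<1$ define

$$t_\alpha=\inf\{E\tau:EZ(\tau)\le\alpha\},\qquad\Lambda=\inf_v\frac{\|R_v\|^2}{m(v)^5}, \tag{3.1}$$

where $\tau$ is as in (2.4) and $v$ ranges over perturbations with $m(v)>0$.

A feasible $\tau$ satisfies $1-\alpha\le E[Z(1);\tau>1]\le\{eP(\tau>1)\}^{1/2}$, so $t_\alpha>0$. A single perturbation with $\varphi(m(v))=1/\alpha>1$ has $\gamma(V)=t_\alpha/\|R_v\|$. Hence $c_\varphi>0$ for every loss.

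THEOREM 3.1. (i) *For the MIAE, $\varphi(x)=x$, we have $c_\varphi<0.87$. If $f\in\mathcal M_k$ satisfies (2.6) and $\int|f''|<\infty$, then for every kernel in (1.2) the procedure of Theorem 2.2 satisfies*

$$\lim_{w\to0}E_fT_w/N_w^{OPT}<0.93. \tag{3.2}$$

(ii) *For confidence level $1-\alpha$, $\varphi(x)=\alpha^{-1}1(x>1)$, we have $c_\varphi=(2/\Lambda)^{1/2}t_\alpha$. Moreover $8/27\le\Lambda\le64/9$, and $t_\alpha\sim\{2\log(1/\alpha)\}^{1/2}$ as $\alpha\to0$.*

*Remark.* For a normal density, $I(f)^2\approx1.767$, while $w^{5/2}N_w^{OPT}>3.26$. The limit in (3.2) is then below one half. The comparison is between whole procedures: our estimate uses all the smoothness in (2.6), which an estimate with a nonnegative kernel cannot do.

PROOF. Extend a perturbation $v$ by zero. For $\lambda>0$ put $\tilde v(x)=\int_0^\infty\lambda^{-1}e^{-z/\lambda}v(x+z)\,dz$. Then $v\le\tilde v+\lambda$, and both $v$ and $\tilde v$ have mean zero. Hence

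$$E|v(x)|=2Ev(x)_+\le\lambda+E|\tilde v(x)+\lambda|\le\lambda+\{\lambda^2+E\tilde v(x)^2\}^{1/2}.$$

Jensen's inequality gives $L^{-1}\int E\tilde v^2\ge m(v)^2-2\lambda m(v)$.

Let $Q(x,y)=(L\lambda)^{-1/2}e^{-|x-y|/\lambda}$ on $[0,L]^2$. Then $\|Q\|\le1$ and $L^{-1}\int_{\mathbb R}E\tilde v^2=\langle R_v,Q\rangle/(2\sqrt\lambda)$. Therefore

$$\langle R_v,Q\rangle\ge2\sqrt\lambda\,\{m(v)^2-2\lambda m(v)\}. \tag{3.3}$$

(i) Take $\lambda=1/5$, $\beta=6/(5\sqrt5)$ and $b=5\sqrt5/32$. The right side of (3.3) is convex in $m(v)$, and its tangent at $m(v)=1$ gives

$$\langle R_v,Q\rangle\ge\beta+\frac{m(v)-1}{2b}.$$

Given $V$, adjoin a standard Brownian motion $W_0$ whose covariance with $W_i$ is $\langle R_i,Q\rangle$. Let $\tau^2$ be the first time $\sigma$ at which $W_0(\sigma)=\beta\sigma-b$.

By Girsanov's theorem, $EZ_i(\tau)$ is the probability of ever reaching this line when $W_0$ has drift $\langle R_i,Q\rangle$. If $m(v_i)>1$, this is at most $e^{-(m(v_i)-1)}\le1/m(v_i)$. If $m(v_i)\le1$, the constraint in (2.4) is automatic. So $\tau$ is feasible for every $V$.

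The variable $\tau^2$ has density $b(2\pi\sigma^3)^{-1/2}\exp\{-(b-\beta\sigma)^2/(2\sigma)\}$. With $K_0$ the modified Bessel function,

$$c_\varphi\le\sqrt2\,E\tau=\frac{5\sqrt5}{16\sqrt\pi}\,e^{3/16}K_0(3/16)\approx0.863.$$

Since $\|f'\|_\infty\le\frac12\int|f''|$, we have $I(f)^2\le(\int\sqrt f)^2(\frac12\int|f''|)^{1/2}$. The kernel factor $(\int K^2)(\int x^2K)^{1/2}$ is at least $3/(5\sqrt5)$, its value for the Epanechnikov kernel (see Devroye and Győrfi (1985)). Thus $N_w^{OPT}\ge\frac{15}{16}I(f)^2w^{-5/2}$, and (3.2) follows.

(ii) Taking $\lambda=m(v)/6$ in (3.3) gives $\Lambda\ge8/27$. The example after (2.2) gives $\Lambda\le64/9$.

The rescaling $v(x)\mapsto\lambda v(x/\lambda)$ multiplies $m(v)$ by $\lambda$ and $\|R_v\|^2$ by $\lambda^5$. So $\Lambda=\inf\{\|R_v\|^2:m(v)>1\}$, and families with one member give $\gamma_\varphi\ge t_\alpha/\sqrt\Lambda$.

Conversely, take any $V$ and discard the members with $m(v_i)\le1$, which impose no constraint. We may assume that some remain. Let $R_*$ be the point of least norm in the convex hull of their $R_i$, so that $\langle R_i,R_*\rangle\ge\|R_*\|^2$. It is the kernel of a mixture of the $v_i$. Since $m$ is concave under mixing, $\|R_*\|^2\ge\Lambda$. Let $W_*$ be the corresponding combination of the $W_i$, and $Z_*$ its exponential martingale as in (2.3).

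Choose $\tau$ with $EZ_*(\tau)\le\alpha$ and $E\tau\le t_\alpha/\|R_*\|+\epsilon$. Round it up to a positive multiple $\tau'$ of $\epsilon$. Write $Y_j=W_*((j\epsilon)^2)$, and choose thresholds $b_j\in[-\infty,\infty]$ so that $\tau_*=\min\{j\epsilon:Y_j\le b_j\}$ has the same law as $\tau'$. We claim that

$$P(\tau_*>j\epsilon,\ Y_j>x)\ge P(\tau'>j\epsilon,\ Y_j>x)\qquad\text{for all }j\text{ and }x.$$

Indeed, adding an independent increment preserves the inequality for $j-1$. The left side is the smaller of $P(\tau'>j\epsilon)$ and $P(\tau_*>(j-1)\epsilon,\ Y_j>x)$, so the claim follows by induction. Since $Z_*(j\epsilon)$ is increasing in $Y_j$ and has mean one,

$$E[Z_*(j\epsilon);\tau_*\le j\epsilon]\le E[Z_*(j\epsilon);\tau'\le j\epsilon]\le\alpha.$$

Thus $\tau_*$ is finite with probability at most $\alpha$ when $W_*$ has drift $\|R_*\|^2$. The same holds for any larger drift, so $EZ_i(\tau_*)\le\alpha$ for all remaining $i$. It follows that $\gamma(V)\le t_\alpha/\sqrt\Lambda+2\epsilon$, which proves the formula for $c_\varphi$.

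Finally put $\ell=\log(1/\alpha)$. Stopping when $Z$ first equals $\alpha$ gives $E\tau^2=2\ell$, so $t_\alpha\le\sqrt{2\ell}$. For $t^2=2(1-\epsilon)\ell$, any feasible $\tau$ satisfies

$$P(\tau\le t)\le P(Z(t)\le\alpha^{1-\epsilon/2})+\alpha^{\epsilon/2},$$

and the right side tends to zero as $\alpha\to0$. This completes the proof.

## Appendix

LEMMA A.1. *For each $\beta\in(0,1]$ there is a procedure with $\|\hat f\|_1\le1$ such that $T<\infty$ a.s. and $E_g\|\hat f-g\|_1\le3\beta$ for all $g\in\mathcal M_k$. Moreover $E_fT=O(\beta^{-8})$ uniformly over each $\mathcal F_C$.*

PROOF. Cut the line into bins $A_i=[i/j,(i+1)/j)$. Let $g_j$ be the average of $g$ on each bin, and let $g^*=\max_ig(A_i)$.

If $g$ is monotone on $A_{i-1}\cup A_i\cup A_{i+1}$, then $\int_{A_i}|g-g_j|\le|g(A_{i+1})-g(A_{i-1})|$. These terms sum to at most $2g^*$ on each interval of monotonicity. There are at most $3(k-1)$ other bins, and each contributes at most $2g^*$. So $\|g-g_j\|_1\le8kg^*$.

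With $n=j^8$ observations, the empirical distribution function is uniformly within $j^{-3}$ of the true one, except with probability at most $2e^{-2j^2}$ (Massart (1990)). In that case the histogram on these bins, restricted to $[-j,j]$, has $L_1$ error at most

$$8k\max_iF_n(A_i)+F_n([-j,j]^c)+(16k+6)/j. \tag{A.1}$$

Stop at the first $j\ge1/\beta$ for which (A.1) is at most $\beta$, and report that histogram.

By the Glivenko–Cantelli theorem, $T<\infty$ a.s. The error exceeds $\beta$ with probability at most $\sum_{j\ge1/\beta}2e^{-2j^2}\le\beta$, and it never exceeds 2. Its mean is therefore at most $3\beta$. For $f\in\mathcal F_C$ we have $P_f(T>j^8)\le2e^{-2j^2}$ once $j\ge c_6/\beta$, where $c_6$ depends only on $C$ and $k$. This gives the bound on $E_fT$.
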